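# Optimal dividends until simultaneous ruin: a moving barrier for log-convex claim tails when the smallest branch is the most profitable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ insurance branches that share every claim in fixed proportions, and we maximize their discounted dividends until all branches are negative at once. We assume that the claims have a continuous density and a log-convex tail, and that the branch with the smallest share earns the highest premium per unit of share. We determine an optimal strategy whenever this branch starts with the largest capital per unit of share, or at or above its barrier. All other branches pay out as much as they can. The smallest branch is reflected at a monotone Lipschitz barrier that depends on their current deficits and is read off from the fixed point of an explicit contraction. For two branches this solves, for such claims, the problem to which Strietzel and Heinrich reduced the model. Unless it is optimal to pay out everything, no constant barrier for the smallest branch is optimal when the premiums per unit of share differ. When they agree, we express the barrier through the scale function.

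## 1. Introduction

An insurer that never distributes its surplus is either ruined or becomes arbitrarily rich. De Finetti [7] therefore proposed to value it by the discounted dividends it can pay before ruin. The basic question is what the best payment rule looks like.

For a single branch the answer is known. Gerber [8] showed that a band strategy is optimal in the Cramér–Lundberg model, and an example of Azcue and Muler [3] shows that one barrier need not suffice. Loeffen [13] proved that a barrier is optimal for completely monotone claim densities. This was extended to log-convex densities in [12] and to log-convex tails by Loeffen and Renaud [14]. Thonhauser and Albrecher [16] added a constant reward that is earned until ruin.

The simplest model with several dependent branches is the *degenerate* model of [2]. Let $S$ be a compound Poisson process with rate $\lambda>0$ and positive claims with distribution function $F$. The surplus of branch $i$ is

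$$X_i(t)=x_i+c_it-b_iS(t),\qquad i=1,\dots,n, \tag{1}$$

where $n\ge 2$, $b_i,c_i>0$ and $b_1+\dots+b_n=1$. For two branches and ruin of at least one of them, Azcue, Muler and Palmowski [4] characterized the value function as a viscosity solution. They described the optimal strategy for $c_1/b_1=c_2/b_2$ and relied on a numerical scheme otherwise. Two independent collaborating companies are treated in [1].

Strietzel and Heinrich [15] let the company continue until both branches are negative simultaneously. For $b_1\le b_2$, $c_1/b_1\ge c_2/b_2$ and $x_1/b_1\ge x_2/b_2$, they proved that it suffices to consider *bang strategies*, in which branch two always pays as much as it can. One control then remains, but the state is still two-dimensional, because the payments of branch two depend on its deficit. They regarded this reduced problem as out of reach of an exact solution and simulated constant barriers for branch one.

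We solve the reduced problem for any number of branches and every claim distribution with a continuous density and a log-convex tail. Throughout, branch one has the smallest $b_i$ and the largest $c_i/b_i$.

- In the best bang strategy, branch one pays at a barrier that falls as the deficits of the other branches grow. This strategy is optimal among all admissible strategies if $x_1/b_1$ is the largest of the $x_i/b_i$, or if branch one starts at or above its barrier (Theorem 4).
- If the ratios $c_i/b_i$ are not all equal, no bang strategy with a constant barrier is optimal, except in an explicit case where everything is paid out (Theorem 8).
- For two branches with fixed ratios $c_i/b_i$, a change of the shares only translates the rescaled barrier (Proposition 9).
- If the ratios $c_i/b_i$ are equal, the barrier is given by the scale function and one scalar differential equation (Theorem 10).

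We know of no earlier proof that a state-dependent barrier is optimal in this model. The other initial capitals and the other orderings of the shares remain open.

We work with the marginal value of capital instead of the value function. This idea is classical in singular control [10], and it appears in [6] for a degenerate two-dimensional diffusion with a moving dividend barrier. Conditioning on the next jump and iterating is also standard [5,9]. The new step is Lemma 5: if an extra unit of reserve is unprofitable at one state, then it is unprofitable on a whole cone of states. This replaces the convexity properties of scale functions on which the univariate proofs rest.

Section 2 fixes the model. Section 3 carries the reduction of [15] over to $n$ branches, and Section 4 proves the main theorem. Section 5 studies the barrier, and Section 6 gives explicit solutions and examples.

## 2. Preliminaries

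Vectors are written in bold and compared componentwise. For a scalar $s$, the vector $\mathbf z-s$ has components $z_i-s$. We use the completed natural filtration of $S$. The discount rate is $q>0$, and we write

$$p_i=\frac{c_i}{b_i},\qquad y_i=\frac{x_i}{b_i},\qquad p=p_1,\qquad c=\sum_{i=1}^n c_i,\qquad \rho=\lambda+q .$$

The following assumptions hold in the whole paper.

**(A)** $b_1\le b_i$ and $p_1\ge p_i$ for all $i$.

**(B)** $F$ has a density $f$ that is continuous on $(0,\infty)$, and the tail $\bar F=1-F$ is positive and log-convex.

Assumption (A) describes, for instance, a reinsurer that takes a minority share at a higher loading. Assumption (B) covers exponential claims and their mixtures, Pareto (Lomax) claims, and gamma and Weibull claims with shape at most one. We allow $f(0+)=\infty$ and need no net profit condition.

By (B), the hazard rate $\mu=f/\bar F$ is non-increasing. It is positive because $\bar F(\infty)=0$. Since $f(s+t)\le f(s)\exp(-\int_s^{s+t}\mu)$, we have

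$$f(s+t)\le \frac{\bar F(y+t)}{\bar F(y)}\,f(s),\qquad 0<s\le y,\quad t\ge0. \tag{2}$$

**Definition 1.** A strategy $\mathbf L=(L_1,\dots,L_n)$ is *admissible* if each $L_i$ is adapted, non-decreasing and right-continuous, with $L_i(0-)=0$, and if $dL_i$ is carried by $\{t: X_i(t)-L_i(t)\ge0\}$.

Thus a negative branch pays nothing, and no payment makes a branch negative. These are the rules of [15], written for right-continuous strategies. A branch can only become negative at a claim. For $\mathbf x$ with at least one non-negative component, put

$$\tau=\inf\{t: X_i(t)-L_i(t)<0\text{ for all }i\},$$

$$V^{\mathbf L}(\mathbf x)=\mathbb E_{\mathbf x}\Big[\sum_{i=1}^n\int_{[0,\tau)}e^{-qt}\,dL_i(t)\Big],\qquad V(\mathbf x)=\sup_{\mathbf L}V^{\mathbf L}(\mathbf x).$$

## 3. Bang strategies

Every admissible strategy satisfies $L_i\le L_i^*$, where $L_i^*(t)=\sup_{s\le t}X_i(s)^+$. The rescaled surplus $Z_i=(X_i-L_i^*)/b_i$ under this maximal payout is

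$$Z_i(t)=\min\Big\{y_i+p_it-S(t),\ \inf_{s\le t}\big[p_i(t-s)-S(t)+S(s)\big]\Big\}\le 0. \tag{3}$$

We call an admissible strategy a *bang strategy* if $L_i=L_i^*$ for all $i\ge2$. For $n=2$, the next result and the construction in its proof are due to [15, Section 4].

**Proposition 2.** *If $y_1=\max_i y_i\ge0$, then for every admissible $\mathbf L$ there is a bang strategy $\tilde{\mathbf L}$ with $V^{\tilde{\mathbf L}}(\mathbf x)\ge V^{\mathbf L}(\mathbf x)$.*

*Proof.* Let $Y_i=(X_i-L_i)/b_i$, and let $\tau$ be the ruin time of $\mathbf L$. For $t<\tau$ define

$$\tilde L_1(t)=b_1\min_{1\le i\le n}\big\{y_1-y_i+(p_1-p_i)t+L_i(t)/b_i\big\},$$

and let branch one pay nothing afterwards. This process is non-negative and non-decreasing. On $[0,\tau)$ it leaves branch one with the rescaled surplus $\max_iY_i\ge0$. So it defines a bang strategy that is not ruined before $\tau$.

Fix $t<\tau$ and let $j$ maximize $Y_j(t)$. We claim that at time $t$

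$$b_1Y_j+\sum_{i\ge2}b_iZ_i\le\sum_{i\ge1}b_iY_i .$$

For $j=1$ this follows from $Z_i\le Y_i$. For $j\ne1$, formula (3) gives $Z_j\le Z_1\le Y_1$. Since $Z_j\le0\le Y_j$ and $b_1\le b_j$, we get $b_1Y_j+b_jZ_j\le b_jY_j+b_1Y_1$, and the claim follows again.

Hence the cumulative total dividends of $\tilde{\mathbf L}$ are at least those of $\mathbf L$ at every $t<\tau$. Integration by parts gives the same ordering for the discounted dividends. ∎

The process $\mathbf Z=(Z_2,\dots,Z_n)$ lives on $E=(-\infty,0]^{n-1}$ and starts at $\mathbf z$, where $z_i=y_i\wedge0$. A claim of size $s$ moves it from $\mathbf z$ to $\mathbf z-s$. Between claims it follows the flow

$$\varphi_t\mathbf z=\big((z_i+p_it)\wedge0\big)_{i\ge2}.$$

Let $x_1\ge0$. Under a bang strategy, branches $2,\dots,n$ are negative right after each claim, so $\tau$ is the ruin time of branch one. With $\ell=L_1/b_1$ we obtain

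$$V^{\mathbf L}(\mathbf x)=\sum_{i\ge2}x_i^++b_1\,\mathbb E\Big[\int_{[0,\tau)}e^{-qt}\big(d\ell(t)+\Lambda(\mathbf Z(t))\,dt\big)\Big],\qquad \Lambda(\mathbf z)=\sum_{i\ge2}\frac{c_i}{b_1}\mathbf 1_{\{z_i=0\}}. \tag{4}$$

The *reduced problem* is to maximize the expectation in (4) over $\ell$. Its state is $(Y,\mathbf Z)$, where $Y=X_1/b_1-\ell$.

## 4. The optimal value function

For a bounded Borel function $g\ge0$ on $[0,\infty)\times E$ define

$$
\begin{aligned}
w_g(\mathbf z)&=\int_0^\infty e^{-\rho t}\big[p+\Lambda(\varphi_t\mathbf z)+p\,g(0,\varphi_t\mathbf z)\big]dt,\\
K_g(y,\mathbf z)&=\lambda f(y)\,w_g(\mathbf z-y)+\lambda\int_0^y g(y-s,\mathbf z-s)f(s)\,ds,\qquad y>0,\\
J_g(y,\mathbf z)&=K_g(y,\mathbf z)-q-\lambda\bar F(y),\\
\mathcal Tg(y,\mathbf z)&=\int_0^\infty e^{-\rho t}\,J_g(y+pt,\varphi_t\mathbf z)^+\,dt .
\end{aligned}
$$

One should read $1+g$ as the marginal value of the reserve and $w_g$ as the value at reserve zero. Then $J_g$ is the rate of profit from holding one more unit at level $y$. That unit averts ruin when a claim has size $y$, and it is worth $1+g$ after a smaller claim. It costs interest, and it is lost after a larger claim.

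The operator $\mathcal T$ is monotone in $g$. For $g=0$,

$$w_0(\mathbf z)=\frac p\rho+\sum_{i\ge2}\frac{c_i}{b_1\rho}\,e^{\rho z_i/p_i}\le w_0(\mathbf 0)=\frac{c}{b_1\rho}. \tag{5}$$

Write $g^*(y)=\sup_{\mathbf z}|g(y,\mathbf z)|$ and

$$\|g\|=\frac p\rho\,g^*(0)+\int_0^\infty g^*(y)\,dy .$$

Let $\mathcal U$ be the set of bounded continuous $g\ge0$ with $\|g\|<\infty$.

**Lemma 3.** *The operator $\mathcal T$ has exactly one fixed point $u$ in $\mathcal U$. The iterates $u_k=\mathcal T^k0$ increase to $u$ uniformly, and*

$$\|u-u_k\|\le\frac{c}{b_1q}\Big(\frac\lambda\rho\Big)^{k+1}. \tag{6}$$

*The function $u$ is non-decreasing in $\mathbf z$. Every bounded Borel $g\ge0$ with $\mathcal Tg\le g$ satisfies $u\le g$.*

*Proof.* Let $\psi\ge0$ be integrable on $(0,\infty)$, and put $\mathcal R\psi(y)=\int_0^\infty e^{-\rho t}\psi(y+pt)\,dt$. A substitution and Fubini's theorem give

$$\sup\mathcal R\psi\le\frac1p\int_0^\infty\psi,\qquad \frac p\rho\,\mathcal R\psi(0)+\int_0^\infty\mathcal R\psi=\frac1\rho\int_0^\infty\psi .$$

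For $g,\tilde g\in\mathcal U$ and $\Delta=(g-\tilde g)^*$ we have

$$|J_g-J_{\tilde g}|\le\psi:=\lambda\frac p\rho\Delta(0)f+\lambda\,\Delta*f,\qquad \int_0^\infty\psi=\lambda\|g-\tilde g\| .$$

Therefore

$$\|\mathcal Tg-\mathcal T\tilde g\|\le\frac\lambda\rho\|g-\tilde g\|,\qquad \sup|\mathcal Tg-\mathcal T\tilde g|\le\frac\lambda p\|g-\tilde g\|. \tag{7}$$

By (5), $J_0^+\le\lambda cf/(b_1\rho)$. So $\mathcal T0$ is bounded and $\|\mathcal T0\|\le\lambda c/(b_1\rho^2)$.

For $g\in\mathcal U$, the function $K_g$ is continuous on $(0,\infty)\times E$ and is dominated by an integrable function of $y$. After the substitution $s=y+pt$, dominated convergence shows that $\mathcal Tg$ is continuous. Hence $\mathcal T$ maps $\mathcal U$ into itself. Existence, uniqueness, uniform convergence and (6) now follow from (7) by summing a geometric series.

By induction, $u_k$ is non-decreasing in $k$ and in $\mathbf z$, and $u_k\le g$ whenever $\mathcal Tg\le g$. Letting $k\to\infty$ proves the remaining claims. ∎

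From now on $w,K,J$ stand for $w_u,K_u,J_u$. Define

$$a(\mathbf z)=\inf\{y>0:J(y,\mathbf z)\le0\},\qquad v(y,\mathbf z)=w(\mathbf z)+y+\int_0^yu(s,\mathbf z)\,ds .$$

The function $a$ is finite, because $K(\cdot,\mathbf z)$ is integrable and $J\le K-q$. Let $\mathbf L^a$ be the bang strategy in which, until ruin,

$$L_1^a(t)=\sup_{s\le t}\big(X_1(s)-b_1\,a(\mathbf Z(s))\big)^+ . \tag{8}$$

Finally, with $z_i=y_i\wedge0$ as before, let

$$\mathcal D=\big\{\mathbf x:\ x_1\ge0,\ \text{and }\ y_1=\max\nolimits_iy_i\ \text{ or }\ y_1\ge a(\mathbf z)\big\}.$$

**Theorem 4.** *Assume (A) and (B).*

1. *The barrier $a$ is non-decreasing and Lipschitz. More precisely,*
$$a(\mathbf z')\le a(\mathbf z)+\max_i\,(z_i'-z_i)^+,\qquad \mathbf z,\mathbf z'\in E. \tag{9}$$
2. *For every $\mathbf x$ with $x_1\ge0$, the strategy $\mathbf L^a$ is the best bang strategy, and it is almost surely unique up to the time of ruin. Its value is*
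$$V^{\mathbf L^a}(\mathbf x)=\sum_{i\ge2}x_i^++b_1\,v(y_1,\mathbf z).$$
3. *For $\mathbf x\in\mathcal D$, the strategy $\mathbf L^a$ is optimal among all admissible strategies.*

The proof rests on the following lemma.

**Lemma 5.** *Suppose that $y_0>0$ and $J(y_0,\mathbf z_0)\le0$, and let*

$$C=\{(y,\mathbf z)\in[0,\infty)\times E:\ y\ge y_0,\ \mathbf z\le\mathbf z_0+(y-y_0)\}.$$

*Then $u=0$ on $C$, and $J(y,\mathbf z)\le-q\,\big(1-\bar F(y)/\bar F(y_0)\big)$ on $C$.*

*Proof.* Let $g$ equal $u$ outside $C$ and $0$ on $C$. Fix $(y,\mathbf z)\in C$ and put

$$t=y-y_0,\qquad \mathbf z'=\mathbf z-t\le\mathbf z_0,\qquad \theta=\bar F(y)/\bar F(y_0).$$

The points $(y-s,\mathbf z-s)$ with $0\le s\le t$ lie in $C$, so $g$ vanishes there. We use, in this order, $g\le u$, inequality (2), the monotonicity of $K$ in $\mathbf z$, and the hypothesis:

$$
\begin{aligned}
K_g(y,\mathbf z)&\le\lambda f(y_0+t)\,w(\mathbf z'-y_0)+\lambda\int_0^{y_0}u(y_0-s,\mathbf z'-s)f(s+t)\,ds\\
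&\le\theta K(y_0,\mathbf z')\le\theta K(y_0,\mathbf z_0)\le\theta q+\lambda\bar F(y).
\end{aligned}
$$

Thus $J_g\le-q(1-\theta)\le0$ on $C$.

Since $p_i\le p$, the map $(y,\mathbf z)\mapsto(y+ps,\varphi_s\mathbf z)$ sends $C$ into itself for every $s\ge0$. Hence $\mathcal Tg=0=g$ on $C$. Outside $C$ we have $\mathcal Tg\le\mathcal Tu=u=g$. Lemma 3 now gives $u\le g$. So $u=g$ and $J=J_g$, which proves both claims. ∎

*Proof of Theorem 4.*

**Step 1: the barrier.** The definition of $a$, Lemma 5 and the continuity of $u$ give

$$J(y,\mathbf z)>0\ \text{ for }0<y<a(\mathbf z),\qquad J(y,\mathbf z)<0\ \text{ for }y>a(\mathbf z),\qquad u(y,\mathbf z)=0\ \text{ for }y\ge a(\mathbf z). \tag{10}$$

If $a(\mathbf z)>0$, then $J(a(\mathbf z),\mathbf z)=0$ by continuity.

Let $y_0>a(\mathbf z)$ and $t=\max_i(z_i'-z_i)^+$. The point $(y_0+t,\mathbf z')$ lies in the cone with vertex $(y_0,\mathbf z)$, so $a(\mathbf z')\le y_0+t$. This proves (9).

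By (9) and (A), the function $t\mapsto y+pt-a(\varphi_t\mathbf z)$ is non-decreasing. Hence, from a state $(y,\mathbf z)$ with $y\ge 0$ and until the next claim, strategy (8) makes $Y$ follow the path

$$\eta^*(t)=\min\{y+pt,\ a(\varphi_t\mathbf z)\}\ge0 .$$

In particular, $\mathbf L^a$ is admissible.

**Step 2: one claim.** Let $\mathcal Iv(y,\mathbf z)=\int_0^yv(y-s,\mathbf z-s)f(s)\,ds$. Inserting the definition of $v$ and using Fubini's theorem, we find $\lambda\mathcal Iv(y,\mathbf z)=\int_0^y\big(K(s,\mathbf z)+\lambda F(s)\big)ds$. Equivalently,

$$\lambda\mathcal Iv(y,\mathbf z)-\rho y=\int_0^yJ(s,\mathbf z)\,ds. \tag{11}$$

Start the reduced problem at $(y,\mathbf z)$. Before the first claim any strategy is deterministic, and $Y$ follows a right-continuous path $\eta(t)=y+pt-\ell(t)\in[0,y+pt]$. The expected reward before that claim, plus the discounted value of $v$ right after it (zero at ruin), equals

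$$G(\eta)=\int_{[0,\infty)}e^{-\rho t}d\ell(t)+\int_0^\infty e^{-\rho t}\big[\Lambda(\varphi_t\mathbf z)+\lambda\mathcal Iv(\eta(t),\varphi_t\mathbf z)\big]dt .$$

Integration by parts and (11) give

$$G(\eta)=y+\int_0^\infty e^{-\rho t}\Big[p+\Lambda(\varphi_t\mathbf z)+\int_0^{\eta(t)}J(s,\varphi_t\mathbf z)\,ds\Big]dt. \tag{12}$$

By (10), the inner integral has the unique maximizer $\eta^*(t)$ in $[0,y+pt]$, and its maximum is $\int_0^{y+pt}J(s,\varphi_t\mathbf z)^+ds$.

Split this last integral at $pt$. Substitute $s=\xi+pt$ in the upper part and $s=p(t-r)$ in the lower part. Since $\varphi_t=\varphi_{t-r}\varphi_r$ and $u=\mathcal Tu$, we obtain

$$\int_0^\infty e^{-\rho t}\int_0^{y+pt}J(s,\varphi_t\mathbf z)^+ds\,dt=\int_0^yu(\xi,\mathbf z)\,d\xi+p\int_0^\infty e^{-\rho r}u(0,\varphi_r\mathbf z)\,dr .$$

Together with the definition of $w$, this shows

$$G(\eta)\le v(y,\mathbf z),\quad\text{with equality if and only if }\eta=\eta^*. \tag{13}$$

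**Step 3: all claims.** Let $\sigma_0=0$ and let $\sigma_1<\sigma_2<\dots$ be the claim times. Let $(Y_k,\mathbf Z_k)$ be the state at $\sigma_k$, taken before any lump sum of branch one. For a bang strategy put

$$M_k=\int_{[0,\sigma_k\wedge\tau)}e^{-qt}\big(d\ell(t)+\Lambda(\mathbf Z(t))\,dt\big)+e^{-q\sigma_k}v(Y_k,\mathbf Z_k)\mathbf 1_{\{\sigma_k<\tau\}} .$$

Given the history up to $\sigma_k$, the strategy is deterministic until $\sigma_{k+1}$. So (13) yields $\mathbb EM_{k+1}\le\mathbb EM_k$. Equality holds for all $k$ exactly when the strategy almost surely coincides with $\mathbf L^a$ before ruin.

The function $v(y,\mathbf z)-y$ is bounded and $Y_k\le y_1+p\sigma_k$. Hence the expectation of the last term of $M_k$ tends to zero. By monotone convergence, $\mathbb EM_k$ tends to the expectation in (4). Since $M_0=v(y_1,\mathbf z)$, part 2 follows.

**Step 4: all strategies.** If $y_1=\max_iy_i$, part 3 follows from Proposition 2. Otherwise $y_1\ge a(\mathbf z)$. Choose $h>0$ so large that $\mathbf x'=\mathbf x+(h,0,\dots,0)$ satisfies $y_1'=\max_iy_i'$. Branch one can pay $h$ at once, so

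$$V(\mathbf x)+h\le V(\mathbf x')=V^{\mathbf L^a}(\mathbf x')=V^{\mathbf L^a}(\mathbf x)+h,$$

where the last equality uses (10). ∎

**Remark 6.** The set $\mathcal D$ contains the origin, every split of a non-negative capital in proportion to the shares, and every $\mathbf x$ with $x_1\ge b_1a(\mathbf 0)$. The optimally controlled process stays in $\mathcal D$ until ruin. If all branches have the same $b_i$ and $c_i$, then after relabelling the theorem covers every solvent initial capital.

The solution is constructive. If $u$ is replaced by $u_k$ in $w$ and $v$, then by (6) the value in part 2 changes by at most $(c/q)(\lambda/\rho)^{k+1}$. By (10), the levels $\sup\{y>0:J_{u_k}(y,\mathbf z)>0\}$, with $\sup\emptyset=0$, increase to $a(\mathbf z)$.

## 5. The shape of the barrier

The solution of the reduced problem used only that $\Lambda$ is bounded, non-negative and non-decreasing, and that $w_0$ is continuous. It therefore also applies to a constant reward rate $\Lambda\equiv r\ge0$, which is the univariate problem of [16]. In that case the iterates do not depend on $\mathbf z$, and we write $\alpha(r)$ for the resulting constant barrier. Thus $b_1\alpha(0)$ is de Finetti's barrier for branch one alone.

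**Proposition 7.**

1. *We have $a\equiv0$ if and only if $\lambda f(0+)\,c\le b_1\rho^2$.*
2. *If $\mathbf z\le\mathbf z'$, $\mathbf z\ne\mathbf z'$ and $a(\mathbf z')>0$, then $a(\mathbf z)<a(\mathbf z')$.*
3. *We have $\alpha(0)\le a(\mathbf z)\le\alpha(\Lambda(\mathbf 0))$, and $a(\mathbf z)\to\alpha(0)$ as $\max_iz_i\to-\infty$.*

*Proof.* 1. If $a\equiv0$, then $u=0$. By (5) and (10), $J(0+,\mathbf 0)=\lambda f(0+)c/(b_1\rho)-\rho\le0$. Conversely, suppose that the stated inequality holds. Since $f(y)\le f(0+)\bar F(y)$,

$$J_0(y,\mathbf z)\le\frac{\lambda cf(y)}{b_1\rho}-q-\lambda\bar F(y)\le-qF(y)<0. \tag{14}$$

Hence $\mathcal T0=0$, so $u=0$ and $a\equiv0$.

2. By (5) and Lemma 3, $w$ is strictly increasing in each coordinate. Since $f>0$, so is $J(y,\cdot)$. Thus $J(a(\mathbf z'),\mathbf z)<J(a(\mathbf z'),\mathbf z')=0$, whereas $J(\cdot,\mathbf z)\ge0$ on $(0,a(\mathbf z)]$.

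3. The iterates, and hence $J$ and $a$, are monotone in the reward function. This gives the bounds.

Now let $\max_iz_i\to-\infty$. By induction and dominated convergence, each $u_k(y,\mathbf z)$ tends to the corresponding iterate for reward zero. Since the iterates converge uniformly, the analogous statement holds for $u$, and then for $w$ and $J$. So for $y>\alpha(0)$ we eventually have $J(y,\mathbf z)<0$, and hence $a(\mathbf z)\le y$. ∎

We can now decide when the constant barriers simulated in [15] are optimal.

**Theorem 8.** *Assume (A), (B) and $\lambda f(0+)c>b_1\rho^2$, and let $\mathbf x\in\mathcal D$.*

1. *If $p_i<p_1$ for some $i$, then no bang strategy with a constant barrier for branch one is optimal.*
2. *If all $p_i$ are equal and $\mathbf x\ge\mathbf 0$, then the bang strategy with the constant barrier $b_1a(\mathbf 0)$ is optimal.*

*Proof.* 1. Suppose that the constant barrier $b_1\alpha$ is optimal. By Theorem 4, this strategy almost surely coincides with $\mathbf L^a$ before ruin. With positive probability the first claim arrives so late that $\mathbf Z=\mathbf 0$ and both strategies have reached their barriers. So $\alpha=a(\mathbf 0)$, which is positive by Proposition 7.

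With positive probability that claim also has a size $s<\alpha$ and is followed by a claim-free period of length $s/p$. At the end of this period the constant barrier gives $Y=\alpha$, while $Z_i=-(1-p_i/p)s<0$. By Proposition 7, $a(\mathbf Z)<\alpha=Y$. This is impossible under (8).

2. All components of $\mathbf Z$ are equal, say to $Z$. Consider a state with $y-z\le a(\mathbf 0)$. As long as $z+pt<0$, inequality (9) gives $y+pt\le a(\varphi_t\mathbf z)$. Hence $\eta^*(t)=\min\{y+pt,a(\mathbf 0)\}$ for all $t$. The inequality $Y-Z\le a(\mathbf 0)$ holds after the initial lump sums, and it is preserved along this path and at claims. So $\mathbf L^a$ is the constant barrier strategy. ∎

For two branches, the barriers belonging to different shares are pieces of a single curve.

**Proposition 9.** *Let $n=2$, and fix $F,\lambda,q$ and $p_1\ge p_2$. Let $a$ and $\hat a$ be the barriers for two shares $b_1\le\hat b_1\le\frac12$. Then there is $\delta\ge0$ such that $\hat a(z)=a(z-\delta)$ for all $z\le0$.*

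*Proof.* The rewards satisfy $\Lambda\ge\hat\Lambda$, so $a\ge\hat a$. We may therefore assume $a(0)>0$.

We use the coordinate $d=y-z$, which claims do not change. For $d\ge a(0)$ put $\omega(d)=w(-d)$. Put $g(y,d)=u(y,y-d)$ if $y\le d$, and $g(y,d)=0$ otherwise. Let

$$j(y,d)=\lambda f(y)\omega(d)+\lambda\int_0^yg(y-s,d)f(s)\,ds-q-\lambda\bar F(y).$$

Then $j(y,d)=J(y,y-d)$ for $y\le d$, and $j$ is strictly decreasing in $d$. Moreover $j(a(0),d)\le0$, and $g(\cdot,d)$ vanishes beyond $a(0)$. So (2) gives $j(y,d)<0$ for all $y>a(0)$, as in Lemma 5.

Define $\hat\omega,\hat g,\hat j$ in the same way for $d\ge\hat a(0)$. They have the same properties; if $\hat a(0)=0$, the sign of $\hat j$ follows from the estimate in (14).

While $y+pt\le a(0)\le d$, the flow is not affected by the boundary $z=0$. The fixed point equation therefore becomes

$$g(y,d)=\int_0^\infty e^{-\rho t}j\big(y+pt,\,d+(p-p_2)t\big)^+dt,\qquad p_2\,\omega'(d)=p\big(1+g(0,d)\big)-\rho\,\omega(d).$$

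This system does not contain the shares and is invariant under translations in $d$. Consider two solutions on a half-line $[d_0,\infty)$ with finite norm and the same value $\omega(d_0)$. Their functions $\omega$ differ by at most $p/\rho$ times the largest difference of their functions $g(0,\cdot)$. So the contraction estimate (7) applies, and the two solutions coincide.

The functions $\omega$ and $\hat\omega$ are continuous and strictly decreasing. By the proof of Proposition 7, they have the same limit at infinity.

Suppose that $\hat\omega(\hat a(0))>\omega(a(0))$. Then $\hat\omega(d_1)=\omega(a(0))$ for some $d_1>\hat a(0)$, and uniqueness gives the contradiction

$$0=j(a(0),a(0))=\hat j(a(0),d_1)<\hat j(a(0),\hat a(0))\le0 .$$

Hence $\omega(d_2)=\hat\omega(\hat a(0))$ for some $d_2\ge a(0)$. Put $\delta=d_2-\hat a(0)\ge0$. Uniqueness gives $\hat J(y,z)=J(y,z-\delta)$ whenever $y-z\ge\hat a(0)$. By (9) this includes all positive $y\ge\hat a(z)$, and the claim follows from (10). ∎

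## 6. Explicit solutions and examples

Let $W$ be the $q$-scale function of $pt-S(t)$, that is, the solution of

$$pW'(y)=\rho W(y)-\lambda\int_0^yW(y-s)f(s)\,ds,\qquad W(0)=1/p. \tag{15}$$

It is twice continuously differentiable on $(0,\infty)$. We use three known facts.

- Started at $y'\in[0,y]$, the expected discount factor for reaching $y$ before ruin is $W(y')/W(y)$ [11, Chapter 8].
- The function $H=W/W'$ is positive, bounded and non-decreasing [11, Chapter 8].
- Under (B), $W'$ is log-convex [14].

Put $Q=WW''/(W')^2$, so that $Q=1-H'=H\cdot W''/W'$. By the last two facts, $Q$ is non-decreasing from the point where it becomes positive, and strictly increasing while $0<Q<1$. Hence for $\kappa>1$ the maximum

$$\Psi(\kappa)=\max_{y\ge0}\{\kappa H(y)-y\}$$

is attained at a single point $m(\kappa)$. This point is the positive root of $Q=1-1/\kappa$ if there is one, and zero otherwise.

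**Theorem 10.** *Assume (A), (B) and $p_1=\dots=p_n$, and let $\mathbf z\in E$. There is exactly one continuous function $s\mapsto\kappa_s\in(1,\infty)$ on $[0,\infty)$ that equals $1/b_1$ for $s\ge\max_i|z_i|$ and satisfies, except at the points $-z_i$,*

$$\frac{d}{ds}\Psi(\kappa_s)=\kappa_s-1-\sum_{i\ge2}\frac{b_i}{b_1}\mathbf 1_{\{z_i+s\ge0\}}. \tag{16}$$

*We have*

$$a(\mathbf z)=m(\kappa_0),\qquad v(y,\mathbf z)=y+\Psi(\kappa_0)\quad\text{for }y\ge a(\mathbf z).$$

*In particular, $a(\mathbf 0)$ is the positive root of $WW''=(1-b_1)(W')^2$, or zero if there is none.*

*Proof.* Let $0<s\le y\le a(\mathbf z)$ and start $\mathbf L^a$ at $(y-s,\mathbf z-s)$. By (9) we have $y-s'\le a(\mathbf z-s')$ for all $s'\ge0$. So no branch pays, and all coordinates move in parallel, until the state reaches $(y,\mathbf z)$ or ruin occurs. The strong Markov property gives

$$v(y-s,\mathbf z-s)=v(y,\mathbf z)\,W(y-s)/W(y).$$

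With (15), this yields

$$\rho v-\lambda\mathcal Iv=p\,v/H(y),\qquad 0\le y\le a(\mathbf z). \tag{17}$$

Put $\kappa(\mathbf z)=v(a(\mathbf z),\mathbf z)/H(a(\mathbf z))$ and $\bar v(\mathbf z)=v(a(\mathbf z),\mathbf z)-a(\mathbf z)$. Both functions are continuous. We apply (11)–(13) with $y=a(\mathbf z)$, for which $\eta^*(t)=a(\varphi_t\mathbf z)$, and then use (17). This gives

$$\bar v(\mathbf z)=\int_0^\infty e^{-\rho t}\big[p+\Lambda+\rho\bar v-p\kappa\big](\varphi_t\mathbf z)\,dt .$$

Hence, with the derivative taken from the right,

$$\frac{d}{dt}\bar v(\varphi_t\mathbf z)=\big[p\kappa-p-\Lambda\big](\varphi_t\mathbf z). \tag{18}$$

At $\mathbf z=\mathbf 0$ the left side vanishes, so $\kappa(\mathbf 0)=1/b_1$. For $\mathbf z\ne\mathbf 0$ it is positive at $t=0$, by (5) and because $\bar v-w_0$ is non-decreasing. Thus $\kappa>1$ on $E$.

We next show that $a(\mathbf z)=m(\kappa(\mathbf z))$. Suppose first that $a(\mathbf z)>0$. By (11), the left side of (17) has $y$-derivative $\rho u-J$, which vanishes at $a(\mathbf z)$. Since $v_y=1$ there, differentiating the right side gives $\kappa(\mathbf z)H'(a(\mathbf z))=1$. This is the equation for $m(\kappa(\mathbf z))$.

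Suppose now that $a(\mathbf z)=0$. Then (10) gives $\lambda f(0+)w(\mathbf z)\le\rho$. From (15) we get $H(0)=p/\rho$ and $H'(0+)=\lambda pf(0+)/\rho^2$. So $\kappa(\mathbf z)H'(0+)\le1$, which means that $m(\kappa(\mathbf z))=0$.

In both cases $\bar v=\kappa H(a)-a=\Psi(\kappa)$. With $\kappa_s=\kappa(\varphi_{s/p}\mathbf z)$, equation (18) becomes (16). Finally, $\Psi(\kappa')-\Psi(\kappa)\ge H(0)(\kappa'-\kappa)$ for $\kappa'>\kappa$. So $\Psi^{-1}$ is Lipschitz, and uniqueness follows from Gronwall's lemma. ∎

**Example 11.** Let $n=2$ and $p_1=p_2$, and let the claims be exponential with rate $\gamma$, where $\lambda\gamma p>b_1\rho^2$. Let $R_2<0<R_1$ be the roots of $pR^2+(p\gamma-\rho)R-q\gamma$. Then $W(y)$ is proportional to $(\gamma+R_1)e^{R_1y}-(\gamma+R_2)e^{R_2y}$, and

$$W'W'''-(W'')^2=-R_1R_2\big((W')^2-WW''\big).$$

Where $a>0$, we have $\kappa=1/(1-Q(a))$ and $\Psi'(\kappa)=H(a)$. Equation (16) then reduces to $dz/da=1-R_1R_2W(a)/W''(a)$. Integrating from $a_0=a(0)$, we find that the positive part of the optimal barrier is the curve

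$$z=\frac{R_1^2+R_2^2}{|R_1R_2|}\,(a-a_0)+\Big(\frac1{R_1}+\frac1{R_2}\Big)\log\frac{W''(a)}{W''(a_0)} .$$

The shares enter only through $a_0$, in agreement with Proposition 9.

**Example 12.** The simulation in [15, Section 5] uses exponential claims with rate $0.25$, together with $\lambda=1$, $q=0.05$, $\mathbf c=(2,4)$, $\mathbf b=(0.25,0.75)$ and $\mathbf x=(25,25)$. Here (A) and (B) hold, $p_1=8>16/3=p_2$, and $\mathbf x\in\mathcal D$. Moreover $\lambda f(0+)c=1.5>b_1\rho^2$.

By Theorem 8, neither the level $8.0$ found there nor any other constant barrier for branch one is optimal. By Proposition 7, the optimal barrier $b_1a$ is strictly increasing in the surplus $x_2\le0$ of branch two. It lies between the two univariate barriers, which are computed in [15] as $7.00464$ and $10.7136$, and it tends to the first as $x_2\to-\infty$.
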